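# Safe Wipeout of Trainable Experts Is Refutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Architecture search saves computation by discarding candidates, at the risk of losing one that would have won after more training or on later data. This paper characterizes the cost of excluding that risk. A forecaster is safe if it has low regret against the best weights of every architecture, on every sequence of $T$ examples. For every architecture and every distribution on which it is inferior, the number of examples on which a safe forecaster must evaluate it is $\ln T$ times its *refutation size*: the sample size needed to certify that none of its weights is competitive. The upper and lower bounds agree up to a slack in the threshold and a factor logarithmic in that slack. We also prove that refutation can be quadratically cheaper than training, and never more. Wide linear operations attain this saving, up to a logarithm, through a training-free test.

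## 1 Introduction

Neural architecture search (NAS) is affordable because weak candidates are abandoned early. Nayman et al. [1] gave this step a worst-case guarantee. Their XNAS algorithm treats operations as experts, updates their weights by exponentiated gradient, and *wipes out* an expert once it cannot catch up in the remaining rounds. This protects *late bloomers*, which look weak at first and win in the end.

That rule cannot fire before round $T/2$, so it saves at most half of the computation. A faster variant proposed in [1] forfeits the guarantee. The guarantee also concerns the predictions an expert happened to make, and not what its best weights could achieve. At the other extreme, training-free proxies [2, 3] discard an architecture after one minibatch, with no worst-case protection.

This leaves a basic question. *On how many examples must an inferior architecture be evaluated, if no late bloomer may be lost?* We answer it in three steps.

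- Any lower confidence bound on an architecture's optimal loss that is valid for i.i.d. data yields a wipeout that is safe on arbitrary sequences (Theorem 1).
- Conversely, any safe forecaster contains such a statistical test. The optimal cost is therefore $\ln T$ times the refutation size, for every class and distribution (Theorem 2).
- The refutation size lies between the square root of the training size and the training size itself (Theorem 3). Both extremes occur (Section 4).

## 2 Proposed Approach

We first describe experts that have weights to train, and then give a forecaster that runs an expert in full only when it fails to refute it.

### 2.1 The Space of Trainable Experts

**Experts.** There are $N$ experts and $T$ rounds, with $2\le N\le T$ and $T\ge27$. Expert $i$ has a weight space $W_i$ and a set $\mathcal F_i$ of possible loss functions $W_i\to[0,1]$. It comes with an online training algorithm whose regret against the best weights, on any $k$ losses, is at most $\sqrt{dk}$. Here $d\ge1$. Measurability is assumed throughout.

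**Protocol.** In round $t$ the forecaster chooses a mixture $u_t$ of experts and their weights $w_{t,i}$. The environment chooses $\ell_{t,i}\in\mathcal F_i$, and the forecaster suffers $h_t=\sum_i u_{t,i}\ell_{t,i}(w_{t,i})$. It may instead make a default prediction that uses no expert and has an observed loss in $[0,1]$.

The forecaster learns the function $\ell_{s,i}$ only by *evaluating* expert $i$ on example $s$. It may do so at any time after predicting in round $s$, and $u_{s,i}>0$ counts as an evaluation. The *cost* $C_i$ is the number of examples on which expert $i$ is evaluated. The environment may react to past and present predictions, but it does not see the other evaluations.

**Safety.** Put
$$H_t=\sum_{s\le t}h_s,\qquad L^*_{t,i}=\inf_{w\in W_i}\sum_{s\le t}\ell_{s,i}(w),\qquad \mathrm{Regret}_t=H_t-\min_iL^*_{t,i}.$$
A forecaster is *$R$-safe* if on every fixed sequence $\max_{t\le T}\mathrm{Regret}_t\le R$ with probability at least $1-1/T$.

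**Relation to XNAS.** For a mixed prediction $p_t$, the reward in [1] is $R_{t,i}(w)=-\nabla\ell_{\rm val}(p_t)\cdot f_i(x_t;w)$. If $|R_{t,i}|\le\mathcal L$, take $\ell_{t,i}=\frac12-R_{t,i}/(2\mathcal L)$, with the zero operation as default. When $\ell_{\rm val}$ is convex, the regret against every fixed mixture and weights is at most $2\mathcal L\,\mathrm{Regret}_T$.

### 2.2 Audited Wipeout

For a distribution $Q$ on $\mathcal F_i$, let $\mu(Q)=\inf_w\mathbb E_{\ell\sim Q}\,\ell(w)$. Fix $\delta=T^{-5}$ and $\lambda=\ln(1/\delta)$.

An *auditor* is a real function $a$ of a finite list of losses such that, for every $Q$ and every number of i.i.d. draws from $Q$,
$$\Pr[a>\mu(Q)]\le\delta .$$
It has *sample size* $\nu(Q,\varepsilon)$ if, for any number of draws that is at least $\nu(Q,\varepsilon)$, also $\Pr[a<\mu(Q)-\varepsilon]\le\delta$. We set $\nu=\infty$ when $\varepsilon\le0$.

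**Algorithm 1 (Audited Wipeout).** The input is an auditor $a_i$ for each expert. Make the default prediction for $B=\lceil\sqrt T\rceil$ rounds, during which all experts are asleep. Then, for $\tau=B,2B,4B,\dots$, run the following epoch, stopping after round $T$.

1. Put every expert to sleep. Set $v_i=1$ and $\eta=\sqrt{8\ln N/\tau}$.
2. For every expert $i$ and every *level* $k\in\{1,2,4,\dots\}$ with $k\le\tau$, draw a list $S_{i,k}$ of $16k$ independent uniform indices from $\{1,\dots,2\tau\}$.
3. For $t=\tau,\dots,2\tau-1$:
   - **Audit.** For each sleeping $i$, try the levels in increasing order. At level $k$, apply $a_i$ to the losses $\ell_{s,i}$ with $s\in S_{i,k}$ and $s\le t$, in list order. Stop when the value is at least $\theta_t=(H_t-B)/t$. If no level succeeds, wake $i$ for the rest of the epoch and restart its training algorithm.
   - **Predict.** In round $t+1$, mix the awake experts in proportion to $v_i$. Use the default if none is awake.
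   - **Update.** For each awake $i$, multiply $v_i$ by $\exp\{\eta(h_{t+1}-\ell_{t+1,i}(w_{t+1,i}))\}$ and take a training step.

## 3 Analysis and Discussion

### 3.1 Theoretical Analysis

We show that the wipeout is safe, bound its cost, and then prove that no forecaster does substantially better. The proofs are in Section 7. Implied constants are universal.

**A Safe Wipeout.**

**Lemma 1.** *With probability at least $1-T^{-2}$, whenever expert $i$ is asleep in round $t$, we have $H_t-L^*_{t,i}\le B+1$.*

**Regret and Cost on Every Sequence.** Let $\hat P_{t,i}$ be the empirical distribution of $\ell_{1,i},\dots,\ell_{t,i}$. Define
$$r_t=6\sqrt{(d+\ln N)t},\qquad \Delta_{t,i}=\frac{L^*_{t,i}-\min_jL^*_{t,j}-r_t}{t}.$$
For the epoch starting at $\tau$, let $\nu_{\tau,i}$ be the maximum of $\lambda$ and of $\nu_i(\hat P_{t,i},\Delta_{t,i})$ over $\tau\le t<\min\{2\tau,T\}$.

**Theorem 1.** *In every environment, with probability at least $1-1/T$, Algorithm 1 satisfies, for all $t$ and $i$,*
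$$\mathrm{Regret}_t\le B+r_t\le8\sqrt{(d+\ln N)T},\qquad C_i\le\sum_\tau\min\{64\,\nu_{\tau,i},\,2\tau\}.$$
*On the same event, expert $i$ sleeps through every epoch in which $\nu_{\tau,i}\le\tau/2$.*

The regret has the same order as when all experts are trained in all rounds. The cost is one audit's worth of examples per doubling of time. Neither bound needs a statistical assumption.

**Wipeout Is Refutation.** The *refutation size* $n(P,b)$ is the least sample size of a randomized test that

- accepts i.i.d. draws from $P$ with probability at least $2/3$, and
- accepts i.i.d. draws from $Q$ with probability at most $1/T$, for every $Q$ with $\mu(Q)<b$.

**Theorem 2.** *Fix any expert $i$ and any distribution $P$ on $\mathcal F_i$. Let $0\le\mu_*<\mu(P)$, $\Delta=\mu(P)-\mu_*$ and $0<\gamma\le\Delta$.*

*(a) Let $n=1+n(P,\mu_*+\gamma)$ and assume $\sqrt T\ge\max\{n^3,\,144(d+\ln T)/\gamma^2\}$. There is an auditor for expert $i$ with which Algorithm 1 has*
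$$\mathbb E\,C_i=O(n\ln T)$$
*whenever the rounds are i.i.d., $\ell_{t,i}\sim P$, and the best expert has optimal mean loss $\mu_*$.*

*(b) Let the $\ell_{t,i}$ be i.i.d. from $P$, let the other experts have constant loss $\mu_*$, and let the default have loss $1$. Every $R$-safe forecaster, even one that knows $P$, has*
$$\mathbb E\,C_i\ \ge\ \frac{n(P,\mu_*-\gamma)}{12}\,\Big\lfloor\log_\kappa\frac T{s_0}\Big\rfloor .$$
*Here $s_0=\lceil4R/\gamma+8\gamma^{-2}\ln T\rceil$ and $\kappa=\lceil8\Gamma/\gamma\rceil$, where $\Gamma=\sup_w\mathbb E_P\ell(w)-\mu_*\le1$.*

Take $R=8\sqrt{(d+\ln N)T}$, and let $T$ exceed a fixed polynomial in $n$, $d$ and $1/\gamma$. On the instance in (b), the least expected cost $C^*$ of an $R$-safe forecaster then satisfies
$$\frac{n(P,\mu_*-\gamma)}{\ln\kappa}\,\ln T\ \lesssim\ C^*\ \lesssim\ \big(1+n(P,\mu_*+\gamma)\big)\ln T .$$

**The Square-Root Law.** The usual way to refute an architecture is to train it and observe that even its training loss is too high. Let $\hat P_k$ be the empirical distribution of $k$ draws from $P$. The *training size* $m(P,b)$ is the least $m\ge1$ such that $\Pr[\mu(\hat P_k)\ge b]\ge2/3$ for all $k\ge m$.

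**Theorem 3.** *(a) For every class, every $P$, every $b$ and every $\gamma>0$,*
$$\sqrt{\frac{m(P,b)-1}{122}}\ \le\ n(P,b)\ \le\ m(P,b+\gamma)+\lceil\gamma^{-2}\ln T\rceil .$$

*(b) Consider binary classification with the zero-one loss and any input distribution $\mathcal D$. Suppose the class contains $M\ge256$ classifiers that pairwise disagree with probability at least $\alpha$. Let $P$ have inputs from $\mathcal D$ and independent uniform labels. For $0<\Delta\le\alpha/8$,*
$$n\big(P,\tfrac12-\Delta\big)\ \ge\ \frac{\alpha^2\sqrt{\ln M}}{300\,\Delta^2}.$$
*This holds even if the test only has to reject distributions whose inputs follow $\mathcal D$.*

Part (b) limits every training-free proxy. With fewer examples than this, it cannot distinguish pure noise from all the tasks on which the architecture has an advantage $\Delta$.

### 3.2 Key Properties and Discussion

**Auditors That Do Not Know the Distribution.** Call an expert *linear* if $\ell(w)=\frac12(1-\langle g,w\rangle)$, where $g$ and $w$ range over the unit ball of a Hilbert space. A convolution is linear in its kernel, so with bounded weights its XNAS reward has this form after rescaling. For independent draws $g,g'$ from $Q$, put $\sigma(Q)=(\mathbb E\langle g,g'\rangle^2)^{1/2}$.

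**Lemma 2.** *Let $0<\varepsilon\le1$.*

*(a) Every expert has an auditor that uses its training algorithm as a black box, with $\nu(Q,\varepsilon)=3(d+\lambda)/\varepsilon^2$.*

*(b) A linear expert has an auditor that performs no training, with $\nu(Q,\varepsilon)=O\big(\lambda(\sigma(Q)/\varepsilon^2+1/\varepsilon)\big)$.*

*Neither auditor depends on $Q$ or $\varepsilon$.*

Suppose $\Delta_{t,i}\ge\Delta$ for all $t\ge B$, on an otherwise arbitrary sequence. Theorem 1 then gives $C_i=O((d+\ln T)\ln T/\Delta^2)$. If the expert is linear and its gradients are spread over many directions, so that $\sigma(\hat P_{t,i})=O(\Delta)$, the cost is $O(\ln^2T/\Delta)$. The rule of [1] costs at least $T/2$.

**Scope.** The cost counts evaluated examples and not the auditor's arithmetic. The input to the level-$k$ audit changes at most $16k$ times per epoch, so the auditors of Lemma 2 are rarely recomputed. The auditor of Theorem 2(a) depends on $P$ and may be inefficient. For a deep cell whose loss is not convex in the mixed prediction, the guarantees concern the linearized rewards only.

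## 4 Examples and Results

Two examples attain the two ends of the square-root law. In both, every weight has mean loss $\frac12$ and the competitor has loss $\frac12-\Delta$, with $\Delta\le\frac1{16}$. Thus $\Gamma=\Delta$. We apply Theorem 2 with $\gamma=\Delta/2$ and $T$ polynomially large. Below, $\varepsilon\in[\Delta/4,2\Delta]$.

**An unstructured class.** Let $W$ be the simplex on $M\ge T$ vertices, with losses linear in $w$, so that $d=O(\ln M)$. Under $P$, the vertex losses are independent fair coins. Hoeffding's inequality and a union bound give $m(P,\frac12-\varepsilon)=O(\ln M/\varepsilon^2)$.

For a lower bound on $n$, reduce the mean of a uniformly random vertex to $\frac12-2\varepsilon$. On $n$ draws, this mixture has $\chi^2$-divergence $((1+16\varepsilon^2)^n-1)/M$ from $P^n$. A valid test needs total variation at least $\frac12$, and hence $\chi^2\ge1$. Therefore $n(P,\frac12-\varepsilon)\ge\ln M/(16\varepsilon^2)$.

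**A wide linear operation.** Let $g$ be uniform on $\{\pm e_1,\dots,\pm e_D\}$ with $D=\lceil\Delta^{-2}\rceil$. Then $\sigma(P)\le\Delta$, and Lemma 2(b) gives $n(P,\frac12-\varepsilon)=O(\ln T/\Delta)$.

The mean $\hat g$ of $k$ draws has $\mathbb E\|\hat g\|^2=1/k$ and $\mathrm{Var}\|\hat g\|^2\le2/(Dk^2)$. So $\|\hat g\|^2\ge1/(2k)$ with probability at least $1-8/D$. Since $\mu(\hat P_k)=\frac12(1-\|\hat g\|)$, we get $m(P,\frac12-\varepsilon)\ge1/(8\varepsilon^2)$.

Theorems 2 and 3 now give the following.

| Expert | Training size | Optimal cost of a safe wipeout |
|---|---|---|
| Unstructured | $O(\ln M/\Delta^2)$ | $\Theta(\ln M\,\ln T/\Delta^2)$ |
| Wide linear | $\Omega(1/\Delta^2)$ | $\Omega(\ln T/\Delta)$ and $O(\ln^2T/\Delta)$ |

The first expert needs a full training set of fresh examples at every doubling of time. For the second, when $\Delta\ll1/\ln^2T$, all audits together use fewer examples than one training run.

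## 5 Related Work

Prediction with limited advice [4, 5] gives worst-case trade-offs for experts that do not learn. Castro et al. [6] reduce the number of labels under a gap while keeping worst-case regret. Budgeted selection among trainable models is studied in [7, 8] for i.i.d. data. We know of no earlier characterization of the cost of discarding a general class under a worst-case regret constraint.

Rare checks on eliminated arms go back to Bubeck and Slivkins [9] and Auer and Chiang [10]. Spending an accumulated lead as a budget appears in [10] and in Asi et al. [11]. The geometric windows in our lower bound follow [10, 12]. Those proofs change the law of particular arms, whereas ours extracts a test for an arbitrary class from the forecaster. The update of the awake experts is the specialists method [13].

Vadhan [14] and Kothari and Livni [15] relate efficient refutation to efficient learning, with polynomial overheads. Theorem 3 is an information-theoretic counterpart. Kong and Valiant [16] showed that the optimal loss of a linear model can be estimated more cheaply than the model can be learned, and Foster et al. [17] used this for model selection in stochastic contextual bandits. The statistic in Lemma 2(b) comes from high-dimensional mean testing [18, 19]. The birthday argument in Theorem 3(a) resembles one used for testable learning [20]. Theorem 3(b) uses the pinning technique of [21, 22].

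## 6 Conclusion

Protecting an architecture against a mistaken wipeout costs one refutation per doubling of time, up to the slack in Theorem 2. Designing a safe pruning rule thus reduces to designing a statistical test for i.i.d. data. Training-free tests can be safe on every sequence, and their advantage over training is at most quadratic.

# Supplementary Material

## 7 Proofs

### 7.1 Proof of Lemma 1

Fix an expert $i$ and an epoch. Condition on all randomness except the lists of $i$ in this epoch. Consider the *shadow run*, in which $i$ is kept asleep throughout the epoch. It does not depend on those lists. It agrees with the actual run up to and including the audit that wakes $i$.

Fix $t$ and $k$ in the shadow run. Given which entries of $S_{i,k}$ are at most $t$, these entries are independent and uniform on $\{1,\dots,t\}$. The auditor therefore receives i.i.d. draws from $\hat P_{t,i}$. Its value exceeds $\mu(\hat P_{t,i})=L^*_{t,i}/t$ with probability at most $\delta$.

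There are at most $T^3$ triples $(i,t,k)$. So with probability at least $1-T^{-2}$, no audit in the actual run overestimates. Call this event $\mathcal E$.

On $\mathcal E$, if $i$ sleeps in round $t+1>B$, then $L^*_{t,i}\ge t\theta_t=H_t-B$. One more round adds at most $1$ to $H_t-L^*_{t,i}$. For the first $B$ rounds the claim is immediate. ∎

### 7.2 Proof of Theorem 1

**Regret.** By Hoeffding's lemma, each round multiplies $\sum_{i=1}^Nv_i$ by at most $e^{\eta^2/8}$. Hence, at any point of an epoch, the sum of $h_t-\ell_{t,i}(w_{t,i})$ over the rounds in which $i$ was awake is at most
$$\frac{\ln N}\eta+\frac{\eta\tau}8=\sqrt{\frac{\tau\ln N}2}.$$
The training algorithm adds at most $\sqrt{d\tau}$ against any fixed weights.

Apply Lemma 1 to the last round up to $t$ in which $i$ slept, and add these bounds for the awake stretches that follow. On $\mathcal E$,
$$H_t-L^*_{t,i}\le B+1+\frac{\sqrt t}{1-2^{-1/2}}\Big(\sqrt{\tfrac12\ln N}+\sqrt d\Big)\le B+r_t .$$
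This holds for every $i$, so on $\mathcal E$
$$\theta_t\le\frac{\min_jL^*_{t,j}+r_t}t=\mu(\hat P_{t,i})-\Delta_{t,i}.\tag{1}$$

**Cost.** In the shadow run of $i$, let $k_t$ be the least power of two that is at least $\max\{\lambda,\nu_i(\hat P_{t,i},\Delta_{t,i})\}$. Suppose $k_t\le\tau$.

Each list entry is at most $t$ with probability at least $\frac12$. By Hoeffding's inequality,
$$\Pr[\text{fewer than $k$ entries of $S_{i,k}$ are at most }t]\le e^{-6k}.\tag{2}$$
So level $k_t$ returns at least $\mu(\hat P_{t,i})-\Delta_{t,i}$, except with probability $2\delta$. Take a union bound over $i$ and $t$, and intersect with $\mathcal E$. The total failure probability is at most $T^{-2}+2T^{-3}\le1/T$. On the remaining event, (1) shows that every actual audit with $k_t\le\tau$ succeeds by level $k_t$.

If $\nu_{\tau,i}\le\tau/2$, then $k_t\le2\nu_{\tau,i}\le\tau$ throughout the epoch. Expert $i$ therefore stays asleep, and the levels used contain at most $64\nu_{\tau,i}$ indices. In any case the epoch involves at most $2\tau$ distinct examples, and $2\tau<4\nu_{\tau,i}$ when $\nu_{\tau,i}>\tau/2$. Summing over epochs completes the proof. ∎

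### 7.3 Proof of Theorem 2(a)

**The auditor.** Let $b=\mu_*+\gamma$ and $n_0=83n$. Take the majority of 83 independent copies of a test attaining $n(P,b)$. Let $\phi$ be its acceptance probability, as a function of $n_0$ losses. Then $\mathbb E_P[1-\phi]\le e^{-83/18}\le\frac1{100}$. If $\mu(Q)<b$, then $\mathbb E_Q\phi\le2^{83}T^{-42}\le\delta/2$.

Given $p\ge n_0$ losses, let $U_p$ be the average of $\phi$ over all ordered $n_0$-tuples of distinct positions. The auditor returns $b$ if $p\ge n_0$ and $U_p\ge\frac12$, and returns $0$ otherwise. By Markov's inequality it overestimates with probability at most $\delta$. It is symmetric in its arguments.

Along an i.i.d. sequence, U-statistics form a reverse martingale [23, Chapter 5]. Doob's maximal inequality therefore gives, under $P$,
$$\Pr[\,U_p<\tfrac12\text{ for some }p\ge n_0\,]\le\tfrac2{100}.\tag{3}$$

**The threshold.** For $t\ge B$ we have $r_t/t\le\gamma/2$. Apply Hoeffding's inequality to weights of the best expert with mean loss at most $\mu_*+\gamma/4$. This gives $\min_jL^*_{t,j}/t\le\mu_*+\gamma/2$, except with probability $e^{-t\gamma^2/8}\le T^{-18}$. By (1), $\theta_t\le b$ for all $t\ge B$, except with probability $2T^{-2}$. The exceptional event adds at most $1$ to $\mathbb E\,C_i$.

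**One epoch.** Say that level $k$ *fails* if its audit would return less than $b$ at some time in the epoch. Consider a level with $n_0\le k\le\sqrt\tau/160$. Condition on the lists of the lower levels and on the losses of expert $i$ at their indices. Level $k$ can fail in only three ways.

- Its list repeats an index or meets a lower list. This has probability at most $16k\cdot32k/(2\tau)\le\frac1{100}$.
- Fewer than $k$ of its entries are at most $\tau$. By (2), this has probability at most $e^{-6}$.
- Neither happens, and the audit still returns $0$. In this case its losses, sorted by time, are fresh i.i.d. draws from $P$, and the auditor sees prefixes of length at least $n_0$. By (3), the probability is at most $\frac2{100}$.

The conditional probability of failure is thus below $\frac1{16}$.

Let $n_1$ be the least power of two that is at least $n_0$, and let $J$ be the number of levels in the range considered. Then $2^Jn_1>\sqrt\tau/160$. If $\theta_t\le b$ throughout and level $k$ does not fail, the epoch costs at most $32k$. Its expected cost, apart from the exceptional event, is at most
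$$\sum_{j\ge0}32\cdot2^jn_1\,16^{-j}+2\tau\,16^{-J}=O\big(n_1+n_1^4/\tau\big).$$
The sum over epochs is $O(n\ln T+n^4/B)=O(n\ln T)$. ∎

### 7.4 Proof of Theorem 2(b)

Fix $s=s_0\kappa^j\le T$ with $j\ge1$, and call $(s/\kappa,s]$ the *window*. Let $c_s$ be the expected number of window examples on which the forecaster evaluates expert $i$ by the end of round $s$. The windows are disjoint, so it suffices to prove $n(P,\mu_*-\gamma)\le12c_s$.

**The test.** Given $\lfloor4c_s\rfloor$ draws from an unknown $Q$, simulate the forecaster for $s$ rounds. Generate the losses before the window from $P$. When a window example is first evaluated, assign to it the next unused draw. Reject if the draws run out. Otherwise accept exactly when
$$H_s\ge(\mu_*-\gamma/4)s .$$
The test can compute $H_s$, because every use of expert $i$ is an evaluation. Until the draws run out, the simulation has the law of a true run on independent losses, distributed as $P$ before the window and as $Q$ inside it.

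**The case $Q=P$.** By Markov's inequality, the draws run out with probability at most $\frac14$. In the true run each $h_t\in[0,1]$ has conditional mean at least $\mu_*$. By the Azuma–Hoeffding inequality, the acceptance condition fails with probability at most $e^{-\gamma^2s/8}\le1/T$. The test accepts with probability at least $\frac23$.

**The case $\mu(Q)<\mu_*-\gamma$.** Choose $w$ with $\mathbb E_Q\ell(w)<\mu_*-\gamma$. These weights bloom late: since $\kappa\ge8\Gamma/\gamma\ge8$,
$$\mathbb E\sum_{t\le s}\ell_{t,i}(w)\le\mu_*s+\frac{\Gamma s}\kappa-\gamma s\Big(1-\frac1\kappa\Big)\le\Big(\mu_*-\frac{3\gamma}4\Big)s .$$
By Hoeffding's inequality, $L^*_{s,i}\le(\mu_*-\gamma/2)s$, except with probability $1/T$. On that event, acceptance implies $\mathrm{Regret}_s\ge\gamma s/4>R$. Safety, averaged over the random sequence, shows that the test accepts with probability at most $2/T$.

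The majority of three copies accepts $P$ with probability at least $\frac23$. It accepts each such $Q$ with probability at most $12/T^2\le1/T$, and uses at most $12c_s$ draws. ∎

### 7.5 Proof of Theorem 3

**Part (a), upper bound.** Draw $k=m(P,b+\gamma)+\lceil\gamma^{-2}\ln T\rceil$ losses. Accept if their optimal average loss is at least $b+\gamma$. Under $P$ this has probability at least $\frac23$. If some $w$ has mean loss below $b$, it has probability at most $e^{-2k\gamma^2}\le1/T$.

**Part (a), lower bound.** Let $n=n(P,b)$ be finite. The majority of three copies of an optimal test accepts $P$ with probability at least $\frac{20}{27}$. It accepts any $Q$ with $\mu(Q)<b$ with probability at most $\frac1{27}$.

Draw $\hat P_k$, and give this test $3n$ draws from $\hat P_k$. Unless an index repeats, these draws have law $P^{3n}$. A repeat has probability at most $9n^2/(2k)$. Therefore
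$$\frac{20}{27}-\frac{9n^2}{2k}\le\Pr[\mu(\hat P_k)\ge b]+\frac1{27}.$$
For $k\ge122n^2+1$, the probability on the right is at least $\frac23$. Hence $m(P,b)\le122n^2+1$.

**Part (b).** We may let the test see the labelled examples themselves. Let $n$ be its sample size and put $\beta=8\Delta/\alpha\le1$. Classifiers and labels take values $\pm1$.

Choose $f$ uniformly among the $M$ classifiers. Given $f$, draw i.i.d. examples $\xi_j=(x_j,y_j)$ with $x_j\sim\mathcal D$ and $\mathbb E[y_j\mid x_j]=\beta f(x_j)$. Let $\pi_k$ be the posterior of $f$ given $\xi_1,\dots,\xi_k$, and let $\bar f_k$ be its mean. Let $P_k$ be the conditional law of the next example. Its label has mean $\beta\bar f_k(x)$.

*Finding a time at which the next $n$ examples are nearly independent.* Put $e_k=\mathbb E\,\mathrm{KL}(P_k\|P)$. Since $\mathrm{KL}\le\chi^2$, we have $0\le e_k\le\beta^2$. Let $J_k$ be the conditional joint law of the next $n$ examples. Each of its marginals is $P_k$, so the chain rule gives
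$$\mathbb E\,\mathrm{KL}(J_k\|P_k^n)=\mathbb E\,\mathrm{KL}(J_k\|P^n)-ne_k=\sum_{j=0}^{n-1}(e_{k+j}-e_k).$$
Let $K=\lceil\ln M/(8\beta^2)\rceil$. By telescoping, $\sum_{k=0}^{K-1}(e_{k+j}-e_k)\le j\beta^2$. Hence some $k<K$ satisfies
$$\mathbb E\,\mathrm{KL}(J_k\|P_k^n)\le\frac{n^2\beta^2}{2K}\le\frac{4n^2\beta^4}{\ln M}.\tag{4}$$

*At that time $f$ is still unknown.* The mutual information between $f$ and the first $k$ examples is at most $k\beta^2\le\frac18\ln M$. Fano's inequality gives
$$\Pr[\pi_k(f)>\tfrac12]\le\frac18+\frac{\ln2}{\ln M}\le\frac14 .$$

*Removing what has been learned.* For each of the next $n$ examples, independently with probability $\frac12$, replace its label by a fresh one with mean $-\beta\bar f_k(x)$. Give the result to the test.

This map sends $P_k^n$ to $P^n$, which is accepted with probability at least $\frac23$. Under the true law, given $f$ and the first $k$ examples, the output is i.i.d. from a distribution with inputs from $\mathcal D$ and label mean $\frac\beta2(f-\bar f_k)$. On this distribution $f$ has error
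$$\frac12-\frac\beta4\,\mathbb E_{\mathcal D}[1-f\bar f_k]\le\frac12-\frac{\alpha\beta}2\big(1-\pi_k(f)\big).$$
When $\pi_k(f)\le\frac12$, this is at most $\frac12-2\Delta$. So under the true law the test accepts with probability at most $\frac14+\frac1T\le\frac13$.

The two acceptance probabilities differ by at least $\frac13$. By data processing and Pinsker's inequality, the left side of (4) is at least $\frac29$. Thus
$$n\ge\frac{\sqrt{\ln M/18}}{\beta^2}\ge\frac{\alpha^2\sqrt{\ln M}}{300\,\Delta^2}.\qquad∎$$

### 7.6 Proof of Lemma 2

Both auditors return $0$ on lists too short for their definitions.

**Part (a).** Run the training algorithm on the $p$ given losses, obtaining weights $w_1,\dots,w_p$. Return
$$a=\frac1p\sum_j\ell_j(w_j)-\sqrt{\frac dp}-\sqrt{\frac\lambda{2p}} .$$
For each fixed $w$, the regret bound and Hoeffding's inequality give $\Pr[a>\mathbb E_Q\ell(w)]\le\delta$. Letting $\mathbb E_Q\ell(w)$ decrease to $\mu(Q)$ shows that $a$ is an auditor.

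Each $\ell_j(w_j)$ has conditional mean at least $\mu(Q)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\mu(Q)-a\le\sqrt{d/p}+\sqrt{2\lambda/p}\le\sqrt{3(d+\lambda)/p}.$$

**Part (b).** Here $\mu(Q)=\frac12(1-\|\mathbb Eg\|)$. Write $\sigma=\sigma(Q)$. If $\sigma=0$, then $g=0$ almost surely and the estimates below are immediate. Assume $\sigma>0$.

*Estimating the norm of a mean.* Let $x$ be a random vector with $\mathbb E\langle x,x'\rangle^2\le\sigma^2$, where $x'$ is an independent copy. Put $c=\|\mathbb Ex\|$. Let $Y$ be the inner product of two independent averages of $k$ copies of $x$, and put $s=\sigma/k$.

The covariance $\Sigma$ of $x$ has Hilbert–Schmidt norm at most $\sigma$. Therefore
$$\mathbb E(Y-c^2)^2=\frac{2\langle\mathbb Ex,\Sigma\,\mathbb Ex\rangle}k+\frac{\|\Sigma\|_{\rm HS}^2}{k^2}\le2c^2s+s^2 .$$
Write $Y^+=\max\{Y,0\}$. If $|\sqrt{Y^+}-c|>5\sqrt s$, then $|Y-c^2|>5\sqrt s\,\max\{c,5\sqrt s\}$. Chebyshev's inequality gives
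$$\Pr\Big[\big|\sqrt{Y^+}-c\big|>5\sqrt{\sigma/k}\Big]\le\frac2{25}+\frac1{625}<0.085 .\tag{5}$$

*One group.* From $2k$ draws $g_1,\dots,g_k,g_1',\dots,g_k'$, compute
$$U=\frac1{k^2}\sum_{j,l}\langle g_j,g_l'\rangle,\qquad V=\frac1{k^2}\sum_{j,l}\langle g_j,g_l'\rangle^2,\qquad G=\sqrt{U^+}+\frac{5V^{1/4}}{\sqrt k}+\frac{25}k .$$
Apply (5) to $x=g$ and to $x=g\otimes g$. In the second case $c=\sigma$ and $\mathbb E\langle x,x'\rangle^2=\mathbb E\langle g,g'\rangle^4\le\sigma^2$. With probability at least $0.83$, both $|\sqrt{U^+}-\|\mathbb Eg\||$ and $|\sqrt V-\sigma|$ are at most $5\sqrt{\sigma/k}$.

The second bound implies $|V^{1/4}-\sqrt\sigma|\le5/\sqrt k$. Consequently
$$\|\mathbb Eg\|\le G\le\|\mathbb Eg\|+10\sqrt{\sigma/k}+50/k .\tag{6}$$

*The auditor.* Let $K$ be the least odd integer that is at least $5\lambda$. Split the $p$ draws into $K$ groups with $k=\lfloor p/(2K)\rfloor$, and return $\frac12(1-\operatorname{median}G)$. The median satisfies (6), except with probability $e^{-2K(0.33)^2}\le\delta$. The left inequality in (6) makes this an auditor. The right one bounds its error by $\varepsilon$ once $k\ge100\sigma/\varepsilon^2+50/\varepsilon$. ∎

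## References

[1] N. Nayman, A. Noy, T. Ridnik, I. Friedman, R. Jin, L. Zelnik-Manor. XNAS: Neural architecture search with expert advice. arXiv:1906.08031, 2019.

[2] J. Mellor, J. Turner, A. Storkey, E. Crowley. Neural architecture search without training. ICML, 2021.

[3] M. Abdelfattah, A. Mehrotra, Ł. Dudziak, N. Lane. Zero-cost proxies for lightweight NAS. ICLR, 2021.

[4] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[5] D. Yun, A. Proutiere, S. Ahn, J. Shin, Y. Yi. Multi-armed bandit with additional observations. SIGMETRICS, 2018.

[6] R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.

[7] A. Agarwal, J. Duchi, P. Bartlett, C. Levrard. Oracle inequalities for computationally budgeted model selection. COLT, 2011.

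[8] I. Latypov, A. Suvorikova, A. Kroshnin, A. Gasnikov, Y. Dorn. Managing self-learning experts under per-round budget constraints. arXiv:2510.22654.

[9] S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.

[10] P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.

[11] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[12] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.

[13] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[14] S. Vadhan. On learning vs. refutation. COLT, 2017.

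[15] P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018.

[16] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[17] D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.

[18] S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics, 2010.

[19] G. Blanchard, J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv, 2021.

[20] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC, 2023.

[21] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[22] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

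[23] R. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.
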